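# The Laws of Independence in Non-Probabilistic Uncertainty Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far independence in the non-probabilistic uncertainty theories can be captured by axioms. A *law* is an identity or a conditional independence statement, about expressions built by combination, marginalization and removal, that holds for all positive inputs. In Spohn's epistemic-belief theory and in Zadeh's possibility theory the laws are undecidable, and no effective list of axioms yields them all. This is true even of the statement "X and Y are independent" for an expression in one joint valuation of three variables. In Dempster-Shafer's belief-function theory the laws are exactly the consequences of the axioms of valuation-based systems and one axiom for renaming variables. They are decidable, and they coincide with the laws of probability theory. Finally, every calculus based on a semifield has one of these two sets of laws, according to whether $1+1=1$.

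## 1 INTRODUCTION

Conditional independence lets us build large probability models from small pieces [Dawid 1979, Pearl 1988]. Shenoy [1992] carried the concept over to valuation-based systems (VBS), in which knowledge is handled by combination, marginalization, and removal. He derived the graphoid properties from axioms for these operators. His results thus cover probability, belief functions, epistemic beliefs [Spohn 1988], and possibility at once. They leave open how much of each theory the axioms capture.

Most later work concerns implications between independence statements. Studený [1993] showed that the valid implications differ between calculi and have no finite axiomatization, and Hannula [2023] studied them over semirings. For probability they are undecidable [Li 2022, Kühne and Yashfe 2022]. That result needs premises, and it needs an unbounded number of variables.

What if there are no premises? A model is usually an explicit expression in freely chosen valuations, and we want to know which independences its form guarantees. For Bayesian networks the answer is d-separation [Geiger and Pearl 1990, Meek 1995], and Kłopotek [2018] treats the belief-function analog. Shenoy [1993] gives a sufficient condition for valuation networks. Without removal, equality of probabilistic expressions is isomorphism of diagrams [Lovász 1967, Kissinger 2014]. A related question for causal formulas is studied by Freni, Henckel and Weichwald [2026].

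We answer the question for arbitrary expressions in all three non-probabilistic theories. For epistemic beliefs and possibility it is undecidable, already for one joint valuation of three variables. For belief functions it is decided by a normal form, and the VBS axioms are complete once variables may be renamed. Probability theory enters as a step in the second proof and as the point of comparison.

The paper is arranged as follows. Section 2 fixes the framework. Section 3 proves undecidability. Section 4 constructs normal forms, and section 5 applies them to belief functions. Section 6 classifies the semifield calculi, and section 7 concludes.

## 2 VALUATION-BASED SYSTEMS

In this section, we state the axioms and define laws.

**Variables** Upper-case letters $X,Y,Z$ denote variables, and $r,s,t$ denote finite sets of variables. Each variable has a *sort*, and each sort has infinitely many variables. In the concrete calculi, each sort has a finite nonempty *frame*.

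**Valuations** We keep the normal and zero valuations of [Shenoy 1992] and identify a valuation with its vacuous extensions. His axioms then give the following.

(V1) (*Combination*) The valuations form a commutative monoid $(\mathcal V,\oplus,\iota)$. It is the union of submonoids $\mathcal V_s$, with $\mathcal V_r\subseteq\mathcal V_s$ for $r\subseteq s$. The only invertible element of $\mathcal V_\emptyset$ is $\iota$.

(V2) (*Deletion*) For each variable $X$ there is a map $\sigma\mapsto\sigma^{-X}$ taking $\mathcal V_s$ into $\mathcal V_{s-\{X\}}$. These maps commute and fix $\iota$.

(V3) (*Distributivity*) If $\rho\in\mathcal V_r$ and $X\notin r$, then $(\rho\oplus\sigma)^{-X}=\rho\oplus\sigma^{-X}$.

The marginal $\sigma^{\downarrow s}$ is obtained by deleting the variables outside $s$. Positive valuations are invertible, and removal of an invertible $\rho$ is $\sigma\ominus\rho=\sigma\oplus\rho^{-1}$. By V3, the inverse of an element of $\mathcal V_s$ lies in $\mathcal V_s$.

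A *VBS with copying* satisfies one more axiom.

(V4) (*Copying*) The sort-preserving permutations $\pi$ of the variables act on $\mathcal V$ by monoid automorphisms, with $\pi\mathcal V_s=\mathcal V_{\pi s}$ and $\pi(\sigma^{-X})=(\pi\sigma)^{-\pi X}$. If $\pi$ fixes each variable of $s$, it fixes each element of $\mathcal V_s$.

**The Four Calculi** Each of the following satisfies V1–V4.

In *probability theory*, valuations are positive tables up to a constant factor. Combination multiplies and deletion sums. *Possibility theory* is the same with maximum in place of sum.

In *epistemic-belief theory*, valuations are integer tables up to an additive constant. Combination adds and deletion minimizes. Taking negative logarithms turns possibility theory into the same calculus with real tables.

In *belief-function theory*, a valuation for $s$ is a real mass function on the nonempty subsets of the frame of $s$, up to a nonzero factor. Its commonality at a set is the total mass of the supersets of that set. Combination multiplies commonalities (Dempster's rule), and deletion projects the focal sets. A valuation is invertible iff its commonality is nowhere zero. Inputs will be belief functions, so their masses are nonnegative. Removal may produce negative masses.

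**Expressions** An *input* is a symbol $f$ with a nonempty list of distinct variables. An *atom* $f(X_1,\dots,X_k)$ is an input with its variables renamed, preserving sorts and distinctness. *Expressions* are built from atoms and $\iota$ by $\oplus$, $\ominus$ and deletion.

An assignment of valuations to the inputs is *regular* for an expression if every subexpression has an invertible value. In the first three calculi every assignment is regular. For belief functions almost every assignment is regular, because the commonalities of subexpressions are rational functions of the input masses and equal 1 at vacuous inputs.

**Definition 2.1** (*Laws*) A *statement* is an identity $e=e'$, or has the form $r\perp_e s\mid t$ with $r,s,t$ disjoint. The latter means that $e^{\downarrow(r\cup s\cup t)}=\alpha\oplus\beta$ for some $\alpha\in\mathcal V_{r\cup t}$ and $\beta\in\mathcal V_{s\cup t}$. We omit $t$ when it is empty. A statement is a *law* of a calculus if it holds on all frames under all assignments that are regular for the expressions and marginals involved.

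For example, $(f\oplus f)^{-X}=f^{-X}\oplus f^{-X}$, with $f=f(X,Y)$, is a law of epistemic-belief theory but not of probability theory.

## 3 EPISTEMIC-BELIEF THEORY AND POSSIBILITY THEORY

In this section, we prove the following theorem. Its expressions use no copies of variables, so they belong to the original language of VBS.[1]

**Theorem 3.1** (*Undecidability*) Consider expressions $e$ in three variables whose only atom is $\tau(X,Y,Z)$. In epistemic-belief theory and in possibility theory, it is $\Pi^0_1$-complete to decide whether $X\perp_e Y$ is a law. The same holds for the identity $e^{-Z}=\iota$.

---

[1] Related undecidability results concern three-variable cylindric algebras [Maddux 1980], min-plus rational series [Krob 1994], and fuzzy description logics [Cerami and Straccia 2013]. They use Boolean connectives, iteration, or premises, and none of these is available here. Storing the state of a correspondence problem in numerical values at the nodes of a tree is an idea from the last of these areas. Lemma 3.1 is classical in the theory of weighted automata; see [Paz 1971].

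---

We use additive notation and allow real tables. We do not normalize, since normalizing changes each value only by a constant. Sums, integer multiples, $\min_X\varphi$, and $\max_X\varphi=-\min_X(-\varphi)$ are all expressions.

Let $a=(1,0,\dots,0)$ be a row vector of length 7. For matrices $A_1,\dots,A_m$ and a word $w=i_1\cdots i_n$, write $A_w=A_{i_1}\cdots A_{i_n}$.

**Lemma 3.1** Given integer $7\times7$ matrices $A_1,\dots,A_m$ and an integer column $b$, it is $\Pi^0_1$-hard to decide whether $aA_wb\ge0$ for all words $w$.

*Proof.* Solvability of Post's [1946] correspondence problem over the digits 1 and 2 is $\Sigma^0_1$-complete. Let $\alpha,\beta$ be the decimal values of the two concatenations indexed by $w$. Let $\eta$ be 0 for the empty word and 1 otherwise. Appending a letter transforms $(1,\alpha,\beta,\alpha^2,\alpha\beta,\beta^2,\eta)$ by an integer matrix. Choose $b$ so that $aA_wb=(\alpha-\beta)^2-\eta$. This is negative exactly at solutions. ∎

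**The Expression** Fix such an instance. Let $\|\cdot\|$ be the largest absolute row sum, and put $K=1+\sum_i\|A_i\|$. Then

$$\sum_w K^{-|w|-1}\|aA_w\|\le1. \tag{1}$$

The vector

$$g=\sum_wK^{-|w|-1}aA_w=a\Big(KI-\sum_iA_i\Big)^{-1}$$

is rational. Let $D>0$ be a common denominator of its entries. Put $\nu=m+16$ and $B=(\nu+1)^2$.

First we extract several tables from $\tau$. For $1\le j\le\nu$, let

$$h=\min_X\min_Y\tau,\qquad \hat h=h-\min_Zh,\qquad o=\max_X\max_Y\tau-h,$$

$$t_j=\max_Z\big(\tau+B(j\,o-h)\big),\qquad p_j=t_j-\min_Yt_j,\qquad q=t_\nu-\min_Xt_\nu .$$

For an expression $\varphi$ with domain $\{X,Z\}$, let

$$S\varphi=\max_X(\varphi-q),\qquad \Diamond_j\varphi=\max_Y(S\varphi-p_j).$$

The domain of $S\varphi$ is $\{Y,Z\}$, and that of $\Diamond_j\varphi$ is $\{X,Z\}$. Intuitively, $\Diamond_j\varphi$ reads $\varphi$ at the $j$-th successor of $X$.

Next we define a table $V(X,Z)$ that is forced to vanish at some value of $Z$. Let

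$$k=(t_\nu+\max_X\tau)-\min_Y(t_\nu+\max_X\tau),\qquad V=\max_Y\big(\min_Z(k+\hat h)-k\big).$$

Let $n=\Diamond_{m+15}V$. Let $u$ be the column with entries $u_j=\Diamond_{m+j}V-\Diamond_{m+7+j}V$ for $1\le j\le7$. Finally, let

$$L_j=\min_X\Big(Ku_j-b_jn-\sum_{i=1}^m\Diamond_i\big((A_iu)_j\big)\Big),$$

$$H_j=\max_X\Big(Ku_j-b_jn+\sum_{i=1}^m\Diamond_i\big(-(A_iu)_j\big)\Big),$$

$$U=\min_Xu_1-\sum_jg_jL_j+\sum_j(H_j-L_j),\qquad e=DU+V+SV.$$

All coefficients in $DU$ are integers. Thus $e$ is an expression, and it is computable from the instance.

**Lemma 3.2** If $aA_wb\ge0$ for all $w$, then $\min_Ze=0$ identically, for every real table $\tau$ on finite frames.

*Proof.* The tables $k$ and $\hat h$ are nonnegative, and for each $(x,z)$ the table $k$ vanishes at some $y$. Hence $V\ge0$. Using the current value of $Z$ in the inner minimum gives $V\le\hat h$.

The tables $p_j$ and $q$ are also nonnegative. Given $x$ and $j$, choose $y$ with $p_j(x,y)=0$, and then $x'$ with $q(x',y)=0$. Write $x\cdot j=x'$. Then

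$$\varphi(x\cdot j,z)\le\Diamond_j\varphi(x,z)\le\max_X\varphi,\qquad \min_X\varphi\le S\varphi\le\max_X\varphi. \tag{2}$$

In particular, $n\ge0$ and $SV\ge0$. Choose $z_0$ with $\hat h(z_0)=0$. There $V$ vanishes, so by (2) all of $SV,u,n,L_j,H_j$ vanish. Thus $e(x,y,z_0)=0$ for all $x,y$. It remains to show that $U\ge0$.

Fix a value of $Z$ and suppress it. Define the column

$$\varepsilon(x)=Ku(x)-n(x)b-\sum_iA_iu(x\cdot i).$$

By (2), $L_j\le\varepsilon_j(x)\le H_j$ for all $x$. Solve this definition for $u(x)$ and iterate. Since $u$ is bounded and $\sum_i\|A_i\|<K$, we get

$$u_1(x)=\sum_wK^{-|w|-1}aA_w\big(n(x\cdot w)b+\varepsilon(x\cdot w)\big).$$

The terms containing $n$ are nonnegative. In the others, write $\varepsilon=L+(\varepsilon-L)$ and use (1). This gives

$$u_1(x)\ge gL-\max_j(H_j-L_j).$$

Every $H_j-L_j$ is nonnegative, so $U\ge0$. ∎

The next lemma shows that a single table $\tau$ can prescribe $V$ and all the successors. Brackets denote indicators.

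**Lemma 3.3** Suppose $v$ is an integer function on a finite set $W$, with minimum 0 and maximum $N$. Suppose $\pi_1,\dots,\pi_\nu$ are nonconstant maps of $W$ into itself, and $\pi_\nu$ is the identity. Give $X$ and $Y$ the frame $W$, and give $Z$ the frame $\{0,\dots,\nu\}$. For an integer $C>N$, put

$$\tau(x,y,0)=N-v(y),\qquad \tau(x,y,j)=Cj^2+2Cj\,[y\ne\pi_j(x)]\quad(j\ge1).$$

Then $p_j=2Cj\,[y\ne\pi_j(x)]$ and $q=2C\nu\,[x\ne y]$. Also $V(x,0)=0$, and $V(x,z)=v(x)$ for $z\ge1$.

*Proof.* We have $h(0)=0$ and $o(0)=N$. For $i\ge1$ we have $h(i)=Ci^2$ and $o(i)=2Ci$. So at $Z=i\ge1$, the quantity maximized in $t_j$ is

$$\tau(x,y,i)+BCj^2-BC(i-j)^2.$$

Since $0\le\tau<BC$, the best such $i$ is $j$, where the quantity is at least $(B+1)Cj^2$. At $Z=0$ it is at most $N+BjN$, which is smaller. Thus $t_j=\tau(\cdot,\cdot,j)+BCj^2$. This gives $p_j$ and $q$.

For $z\ge1$, the table $\max_X\tau$ does not depend on $y$, because $\pi_z$ is nonconstant. Hence $k(x,y,z)=q(x,y)$ for $z\ge1$, while $k(x,y,0)=q(x,y)+v(x)-v(y)$. Since $\hat h(z)>N$ for $z\ge1$, the minimum of $k+\hat h$ is attained at $Z=0$. Therefore $V(x,0)=0$, and $V(x,z)=\max_y(v(x)-v(y))=v(x)$ for $z\ge1$. ∎

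**Lemma 3.4** If $aA_{w_0}b<0$ for some word $w_0$, then $X\perp_eY$ fails for some integer table $\tau$.

*Proof.* Let $T$ consist of the words of length at most $|w_0|$ and a sink. For $\xi\in T$, let $\xi\cdot i$ be the word $\xi i$ if it lies in $T$, and the sink otherwise.

Put $\bar n(w_0)=K^{|w_0|+1}$, and put $\bar u(\xi)=K^{|\xi|}A_wb$ when $w_0=\xi w$. Let both functions vanish elsewhere. Then

$$K\bar u(\xi)=\bar n(\xi)b+\sum_iA_i\bar u(\xi\cdot i)\qquad(\xi\in T). \tag{3}$$

The integer $\theta=-D\min\bar u_1$ is positive, because $\bar u_1$ equals $aA_{w_0}b$ at the empty word.

Choose an integer $N$ larger than $\theta$, $\bar n$ and all $|\bar u_j|$. Let $W=T\times\{0,\dots,N\}$, and let $v$ be the second coordinate. For $i\le m$, put $\pi_i(\xi,c)=(\xi\cdot i,c)$. The maps $\pi_{m+j}$, $\pi_{m+7+j}$ and $\pi_{m+15}$ keep $\xi$. They replace $c$ by the positive part of $\bar u_j(\xi)$, its negative part, and $\bar n(\xi)$, respectively. Each map keeps one coordinate, so none is constant.

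Apply Lemma 3.3. If the values of $\varphi$ differ by less than $C$, then $S\varphi(y,z)=\varphi(y,z)$ and $\Diamond_j\varphi(x,z)=\varphi(\pi_j(x),z)$. Take $C$ so large that this applies to $V$ and to every $\pm(A_i\bar u)_j$.

For $z\ge1$ we then have $u=\bar u$ and $n=\bar n$. By (3), $L_j=H_j=0$, so $DU=-\theta$. At $z=0$ we have $e=0$. Hence

$$\min_Ze=\min\big(0,\;v(x)+v(y)-\theta\big).$$

As $v(x)$ and $v(y)$ range over $\{0,\theta\}$, this takes the values $-\theta,0,0,0$. So it is not the sum of a function of $x$ and a function of $y$. ∎

*Proof of Theorem 3.1.* Lemmas 3.1, 3.2 and 3.4 give hardness for both statements in both theories. A real counterexample can be perturbed to a rational one and scaled to an integer one. Integer counterexamples can be enumerated, so both problems lie in $\Pi^0_1$. ∎

**Corollary** In either theory, every sound and effective system of axioms misses some law $X\perp_eY$ about one joint valuation of three variables. No computable function of $e$ bounds the frames needed for a counterexample.

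*Proof.* A $\Pi^0_1$-complete set is not recursively enumerable. On fixed frames the statement is a sentence of linear arithmetic, which is decidable. ∎

## 4 NORMAL FORMS

In this section, we factor every expression into primes. We then show that the primes satisfy no algebraic relation when deletion is summation.

**Diagrams** A *prime* is an atom or a block, where blocks are defined below by induction on nesting depth. A prime $P$ has a nonempty domain $d(P)$, and $P$ *meets* a set if $d(P)$ does.

A *monomial* is a formal product of primes with integer exponents. It is *flat* if no block has a positive exponent. For a monomial $m$ and a set of variables $z$, let $m_z$ be the part of $m$ formed by the primes that meet $z$.

A *diagram* $\langle y,m\rangle$ consists of a finite set $y$ of *bound* variables and a flat monomial $m$, its *body*. Diagrams that differ by renaming bound variables are equal. The domain consists of the variables of $m$ outside $y$. The value is that of $m$ with the variables in $y$ deleted.

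A nonempty set $z\subseteq y$ is *connected* if, whenever it is split into two nonempty parts, some prime of $m$ meets both. It is *cancellable* if $\langle z,m_z\rangle$ equals a block $Q$ that occurs in $m$. *Cancelling* $z$ gives $\langle y-z,\,mQ/m_z\rangle$, which has the same value by V3.[2]

---

[2] Cancellation is the removal of barren nodes [Shachter 1986]. It corresponds to the fact that a conditional marginalizes to an identity [Shenoy 1992].

---

**Definition 4.1** (*Block*) A *block* is a diagram $\langle y,m\rangle$ with nonempty domain such that $y$ is connected, $m=m_y$, and no set is cancellable.

Suppose $E=\langle y,m\rangle$ has no cancellable set, and let $y_1,\dots,y_k$ be the connected components of $y$. Define the monomial

$$\mu(E)=(m/m_y)\prod_i\langle y_i,m_{y_i}\rangle,$$

omitting factors with empty domain.

**Lemma 4.1** (*Normal Form*) From an expression $e$ one can compute a monomial $\mathrm{nf}(e)$ that has the same value as $e$ in every VBS with copying, under every regular assignment.

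*Proof.* Atoms are kept, and $\iota,\oplus,\ominus$ become 1, product and quotient.

For $e^{-X}$, start from $\mathrm{nf}(e)$. Replace each block with exponent $c>0$ by $c$ copies of its body on fresh bound variables, and bind $X$ as well. Cancel sets as long as possible. Then apply $\mu$. By V2–V4 these operations preserve the value, provided the omitted factors equal $\iota$.

Inductively, all primes that occur at any depth have invertible values. Indeed, the new factors combine to the invertible value of $e^{-X}$, so each is invertible. In particular, the omitted ones equal $\iota$ by V1. ∎

**Lemma 4.2** No prime of a diagram meets two different cancellable sets.

*Proof.* Let $z_1,z_2$ be such sets, with blocks $Q_1,Q_2$. If $Q_1$ meets $z_2$, it occurs in the body of $Q_2$ and has smaller depth. So, by symmetry, we may assume that $Q_1$ does not meet $z_2$.

A prime that meets $z_1$ has its domain in $z_1\cup d(Q_1)$. If some prime meets both sets, it follows that $z_2$ meets $z_1$. Since $z_2$ is connected, it follows in the same way that $z_2\subseteq z_1$. As $z_1$ is connected and larger, $Q_2$ meets $z_1$. Then $z_2$ is cancellable in the block $Q_1$, a contradiction. ∎

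**Unfoldings** Suppose the block $Q=\langle z,m'\rangle$ occurs in $m$, with $z$ fresh. *Opening* $Q$ turns $\langle y,m\rangle$ into $\langle y\cup z,\,mm'/Q\rangle$. The set $z$ is then cancellable, and cancelling it undoes the opening.

An *unfolding* of a block is the result of finitely many openings. Its bound set is connected and is met by each of its primes. Its *graph* has the bound variables as vertices, and two are adjacent if some atom of the body contains both. The *level* of a block is the largest number of vertices on a simple path in the graph of any unfolding. Atoms have level 0.

**Lemma 4.3** The following statements hold.

(i). An unfolding determines its block and the number of openings.

(ii). Every unfolding can be unfolded further so that its graph is connected.

(iii). Levels are finite.

*Proof.* (i). Consider two different cancellable sets, and apply Lemma 4.2. If their blocks are equal, cancelling either set gives the same diagram. Otherwise each set stays cancellable after the other is cancelled, and the two orders give the same diagram. By induction on the number of bound variables, all maximal sequences of cancellations have the same length and result.

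(ii). Use induction on depth, adding the claim that each variable of the domain lies in an atom of the final body. Open each block of the given unfolding once, and unfold the new copy as the induction hypothesis allows. Every connection made by a block is then also made by a path.

(iii). Removing $y$ from the graph of an unfolding of $\langle y,m\rangle$ leaves disjoint graphs of unfoldings of blocks in $m$. If these blocks have level at most $\ell$, a path has at most $|y|+(|y|+1)\ell$ vertices. ∎

**Weighted Values** Give each point $c$ of each frame a weight $w(c)\ge0$, with positive total on each frame. Take positive tables as inputs, let deletion be weighted summation, and do not normalize. We write $[\,\cdot\,]$ for the resulting value, a function of the configuration.

The next lemma describes derivatives with respect to the weights.

**Lemma 4.4** Suppose $P$ is a prime and $a$ is a nonempty list of distinct variables outside $d(P)$. There is an integer combination of monomials $\partial_aP$ with the following properties.

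(i). When $a$ takes the values $c_1,\dots,c_k$, the value $[\partial_aP]$ is the mixed derivative of $[P]$ with respect to $w(c_1),\dots,w(c_k)$.

(ii). Every prime of $\partial_aP$ meets $a$ and has its domain in $a\cup d(P)$.

(iii). Suppose $\langle a,u\rangle$ is an unfolding of a block $P_1$, with $a$ listed in order of creation. Then $u$ has a nonzero coefficient in $\partial_aP$ iff $P=P_1$.

(iv). Suppose also that the graph of $\langle a,u\rangle$ has a path with $\ell\ge1$ vertices, and $P$ has level at most $\ell$. If a monomial of $\partial_aP$ contains every atom of $u$, then all its primes have level less than $\ell$.

*Proof.* For an atom, take $\partial_aP=0$. For a diagram, define a *step* as follows. Open $j\ge0$ blocks, taking each after the first from the body just introduced. Then *pin* a bound variable, that is, make it free and rename it as the next variable of $a$. The pinned variable must have the right sort. If $j>0$, it must have been introduced by the last opening.

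The weights enter a diagram through its outer sums and through its blocks, whose exponents are negative. By the product rule and induction on depth, its derivative is a sum over all steps. The coefficient of a step is $(-1)^j$ times a positive integer. So the mixed derivative of $[P]$ is a sum over sequences of $k$ steps. Each sequence ends in a diagram $E$, and binding $a$ again turns $E$ into an unfolding of $P$.

We claim that $E$ has no cancellable set. Suppose there is none before a step. By Lemma 4.2, after an opening, any cancellable set other than the new one shares no prime with the new one. It was therefore cancellable before that opening. The set introduced by the preceding opening of the step does share a prime with the new one. So after each opening only the newest set is cancellable, and pinning destroys it. This proves the claim.

Replace each $E$ by $\mu(E)$ to define $\partial_aP$. The bound set of an unfolding is connected and is met by every prime. Hence every factor of $\mu(E)$ meets $a$, and none is omitted. This proves (i) and (ii).

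For (iii), each component of $E$ has a positive exponent in $\mu(E)$, since it is not cancellable. As $u$ is flat, $\mu(E)=u$ forces $E=\langle\emptyset,u\rangle$. Then $\langle a,u\rangle$ is an unfolding of $P$. By Lemma 4.3(i), $P=P_1$ and all contributions to $u$ have the same sign. One contribution exists: pin the variables in order, opening each block when its first variable is due.

For (iv), bind $a$ again. The resulting unfolding of $P$ has a path with $\ell$ vertices inside $a$. If a prime of $\mu(E)$ had level at least $\ell$, further openings would give a second such path, disjoint from $a$. By Lemma 4.3(ii), we could also make the graph connected. But a connected graph with two disjoint paths of $\ell$ vertices has a longer path. This contradicts the bound on the level of $P$. ∎

In the *$n$-th standard model*, the frame of a sort consists of points $1,\dots,n$ with indeterminate weights, together with the variables of that sort, which have weight 0. The table entries are indeterminates, and each free variable takes itself as its value.

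**Theorem 4.1** (*Algebraic Independence*) No nonzero real Laurent polynomial in the primes vanishes in all standard models.

*Proof.* Let $J$ be the ideal of Laurent polynomials that do vanish. Each model evaluates into a field. The kernels decrease with $n$, because a weight can be set to 0. So $J$ is a prime ideal. It is closed under renaming variables.

For an atom $f$, the ideal $J$ is also closed under $f\,\partial/\partial f$. This is because every atom nested in a block has a bound argument, so the entry $[f]$ occurs in the value of no other prime.

Suppose $J\ne0$. Choose a nonzero polynomial $\Phi(P_1,\dots,P_k)\in J$ whose highest level $\ell$ is least, and subject to this, whose degree is least. Distinct atoms have distinct indeterminates as values, so $\ell\ge1$. Say $P_1$ occurs in $\Phi$ and has level $\ell$. Write $\Phi_i=\partial\Phi/\partial P_i$. Then $\Phi_1\notin J$.

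Choose an unfolding $\langle a,u\rangle$ of $P_1$, with $a$ fresh, whose graph is connected and has a path with $\ell$ vertices. Giving weights to the points in $a$ produces a specialization of a larger standard model, so $\Phi$ still vanishes. Differentiate once in each of these weights, at 0. By the chain rule, we obtain an element of $J$ that is a sum over the partitions of $a$. Each term is a derivative of $\Phi$ multiplied by one factor $\partial_{a'}P_i$ for each part $a'$.

Apply the product $\Theta$ of the operators $f\,\partial/\partial f$ over the atoms $f$ of $u$. It kills every monomial that lacks one of these atoms, and it multiplies $u$ by a nonzero integer. If a partition has several parts, some atom of $u$ meets two of them. By Lemma 4.4(ii), the terms of that partition are killed. Hence

$$\sum_i\Phi_i\,\Theta(\partial_aP_i)\in J.$$

Write this element as $\sum_{j=1}^pC_jM_j$, where $M_1=u,M_2,\dots,M_p$ are the distinct monomials of the $\Theta(\partial_aP_i)$. The $C_j$ do not involve $a$. By Lemma 4.4(iii), $C_1$ is a nonzero multiple of $\Phi_1$. By Lemma 4.4(iv), all primes of the $M_j$ have level less than $\ell$.

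Rename $a$ to each of $p$ disjoint fresh lists. This gives $p$ relations $\sum_jC_jM_j^{(i)}\in J$. By Cramer's rule and primality, $\det(M_j^{(i)})\in J$.

Every prime in row $i$ meets the $i$-th list and no other. So the $p!$ monomials of the determinant are distinct, and it is nonzero. Clearing denominators gives a nonzero polynomial in $J$ with all levels below $\ell$, a contradiction. ∎

## 5 BELIEF-FUNCTION THEORY

In this section, we determine the laws of belief-function theory. Bayesian belief functions are not invertible, so probabilistic counterexamples do not carry over directly. We use summation with one negative weight instead.

A *box* is a product of sets, each of which is a singleton or a whole frame. Suppose each frame $W$ has at least two points. Index the possible sides by $W\cup\{*\}$, where $*$ stands for $W$.

**Lemma 5.1** (*Boxes*) Taking commonalities at boxes is a linear bijection from real mass functions supported on boxes to real tables on the frames $W\cup\{*\}$. Combination becomes multiplication. Deletion becomes summation with weight 1 on each point of $W$ and weight $1-|W|$ on $*$.

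*Proof.* The map is triangular with respect to inclusion, with unit diagonal. A nonempty intersection of boxes is a box, which gives the claim about combination.

For deletion, it suffices to consider unit mass on one box. Its table is a product with one factor for each side. For a side $\{c\}$, the factor is the indicator of $c$, whose weighted sum is 1. For a side $W$, the factor is the constant 1, whose weighted sum is $|W|+(1-|W|)=1$. In both cases the factor disappears, as it does under projection. ∎

**Lemma 5.2** Suppose $M\ne1$ is a monomial. On all sufficiently large frames, the value of $M$ differs from $\iota$ for almost all belief-function inputs, and for almost all probabilistic inputs.

*Proof.* Let $M'$ be a copy of $M$ on disjoint variables. Then $M/M'\ne1$, so $[M/M']\ne1$ in some standard model. Keep only its points $1,\dots,n$ and the variables of $M/M'$. Call these points *classes*, and let all their weights vary. Since $[M/M']$ is homogeneous of degree 0 in the weights of each sort, we may require these weights to sum to 1.

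For such weights, of any signs, every prime has value 1 when all table entries are 1. By induction on depth, the Taylor coefficients of $[M/M']-1$ at these tables are polynomials in the weights of the classes other than 1. For nonnegative weights the function is analytic on all positive tables. So some coefficient $\gamma$ is a nonzero polynomial. Whenever $\gamma\ne0$ at given weights, there are tables arbitrarily near 1 for which $[M]$ is not constant.

Suppose a weighted frame is mapped onto the classes and the tables are pulled back. Then the values of primes are pulled back too, each class having the total weight of its preimage.

For belief functions, choose positive integers $k_c$, for the classes $c\ne1$, at which $\gamma\ne0$. Given a large frame $W$, send $k_c$ of its points to $c$. Send the remaining points and $*$ to 1. With the weights of Lemma 5.1, class 1 has weight $1-\sum k_c$, as required. We obtain real mass functions, near the vacuous ones, for which $M$ has different commonalities at two singletons. The difference is thus a nonzero rational function of the input masses. It is therefore nonzero for almost all nonnegative masses.

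For probability, give each point the weight $1/|W|$. The attainable class weights become dense in the simplex as the frames grow, so some of them have $\gamma\ne0$. The difference of two values of $M$ is again a nonzero rational function of the inputs. ∎

**Theorem 5.1** (*Completeness*) For any statement, the following are equivalent.

(i). If the statement is $e=e'$, then $\mathrm{nf}(e)=\mathrm{nf}(e')$. If it is $r\perp_es\mid t$, then no prime of $\mathrm{nf}(e^{\downarrow(r\cup s\cup t)})$ meets both $r$ and $s$.

(ii). It is a law of every VBS with copying.

(iii). It is a law of belief-function theory.

(iv). It is a law of probability theory.

These conditions are decidable. If they fail, then on all sufficiently large frames the statement fails for almost all inputs, in both theories.

*Proof.* Condition (i) is decidable and implies (ii), by Lemma 4.1. Condition (ii) implies (iii) and (iv).

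Suppose (i) fails. For an identity, apply Lemma 5.2 to $\mathrm{nf}(e)/\mathrm{nf}(e')$. For an independence statement, let $M$ be the normal form in (i). Let $\pi$ and $\pi'$ exchange $r$ and $s$, respectively, with fresh copies. The monomial

$$\frac{M\cdot\pi\pi'M}{\pi M\cdot\pi'M}$$

is not 1, because only its first factor has a prime that meets both $r$ and $s$. By V4, its value is $\iota$ whenever the statement holds. Now apply Lemma 5.2. ∎

The following example shows that V4 cannot be dropped, even for statements without copies.[3]

---

[3] This parallels the fact that associativity of relational composition cannot be proved with three variables [Tarski and Givant 1987].

---

**Example 5.1** Take inputs $\alpha,\delta$ for $\{X,Y\}$, inputs $\beta,\epsilon$ for $\{Y,Z\}$, and an input $\gamma$ for $\{X,Z\}$. The identity

$$\Big(\alpha\oplus\big((\beta\oplus\gamma)^{-Z}\oplus(\delta\oplus\epsilon)^{-Y}\big)^{-X}\Big)^{-Y}=\Big(\big((\alpha\oplus\beta)^{-Y}\oplus(\gamma\oplus\delta)^{-X}\big)^{-Z}\oplus\epsilon\Big)^{-Y}$$

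is a law of probability theory, since both sides are the same product of five matrices.

Now take the multiplication table of a finite nonassociative loop. Let valuations be positive functions on its cells, up to a constant factor. Valuations for $\{X,Y\}$, $\{Y,Z\}$ and $\{X,Z\}$ depend only on the row, the column and the entry, respectively. Valuations for smaller sets are constant. Deleting $Z$, $X$ or $Y$ sums over the cells with the same row, column or entry, respectively. This system satisfies V1–V3, and every valuation is invertible.

Let $\alpha,\beta,\gamma,\delta,\epsilon$ tend to the indicators of $1,1,gv,g,h$, and choose $u$ with $uv=1$. In the limit, the identity says $(gv)(uh)=gh$. The case $g=1$ gives $v(uh)=h$. Writing $h'=uh$, we get $(gv)h'=g(vh')$ for all $g,v,h'$. The loop is not associative, so the identity fails in this system.

## 6 SEMIFIELD CALCULI

In this section, we show that no third set of laws arises from numerical tables with removal.

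A *semifield* is a nontrivial abelian group $F$, written multiplicatively, with a commutative and associative addition over which multiplication distributes. Tables with entries in $F$, up to a constant factor, form a VBS with copying. This is the semiring construction of [Kohlas and Wilson 2008] with all entries invertible.

**Theorem 6.1** (*Dichotomy*) Suppose $F$ is a semifield. If $1+1\ne1$, its laws are those of belief-function theory, and they are decidable. If $1+1=1$, its laws are those of epistemic-belief theory, and they are $\Pi^0_1$-complete. The first set of laws is strictly contained in the second.

*Proof.* On fixed frames, a statement is equivalent to finitely many semifield identities in the table entries. For $e=e'$, they say that the quotient is constant. For independence, they say that the marginal $\sigma$ satisfies

$$\sigma(x,y,z)\,\sigma(x',y',z)=\sigma(x,y',z)\,\sigma(x',y,z)$$

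for all configurations $x,x'$ of $r$, $y,y'$ of $s$, and $z$ of $t$.

Suppose $1+1\ne1$. The group $F$ is torsion-free, because $g^n=1$ implies that multiplication by $g$ fixes $1+g+\dots+g^{n-1}$. If two of $1,\,1+1,\,1+1+1,\dots$ were equal, these elements would form a finite set closed under multiplication, and $1+1$ would have finite order. So they are distinct, and $F$ contains the positive rationals. A statement that fails in probability theory has a rational counterexample, and hence fails over $F$. Theorem 5.1 gives the converse.

Suppose $1+1=1$. Then $F$ is a nontrivial abelian lattice-ordered group with addition as its join, so it contains a copy of the ordered integers. Every identity in the group and lattice operations that holds in the integers holds in all abelian lattice-ordered groups [Weinberg 1963]. So $F$ has the laws of epistemic-belief theory, and Theorem 3.1 applies.

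The inclusion follows from Theorem 5.1(ii). It is strict because only one of the two sets is decidable. ∎

## 7 CONCLUSION

The aim of this paper was to measure how much of each uncertainty theory the VBS axioms capture. With copying added, they capture all laws of belief-function theory. Every model written with the three operators has the same guaranteed independences for belief functions as for probabilities, and these can be read from its normal form.

Epistemic-belief theory and possibility theory obey these laws and further ones. No effective extension of the axioms captures the further laws, even for one joint valuation of three variables. Among semifield calculi, this happens exactly when addition is idempotent.

The completeness theorem concerns invertible valuations, and it does not address conventions for removing valuations with zeros. We also leave open whether the laws of epistemic-belief theory in two variables are decidable.
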